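# Saving a Second Transmission in Index Coding With Erroneous Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index code for $n$ packets that tolerates $\delta_s$ side information errors at each receiver can save one transmission exactly when the side information graph has a $\delta_s$-cycle. In this paper, we ask what decides whether a second transmission can be saved. We answer this for every $\delta_s\ge1$, using only undirected graphs of maximum degree at most $2\delta_s+2$. First, it is NP-hard to distinguish graphs whose optimal scalar linear codelength is $n-1$ over every finite field from graphs where it is at most $n-cn/\delta_s$ over every finite field, for a constant $c>0$. Thus, unless P = NP, coding on a single $\delta_s$-cycle approximates the scalar linear saving on these graphs as well as any polynomial-time algorithm, up to a constant factor. The same gap holds for nonlinear codes over alphabets of bounded size, with $c$ depending on the bound. Second, if nonlinear codes over all finite alphabets are allowed, the existence of a code of length $n-2$ is undecidable. For maximum degree at most $2\delta_s+1$, both problems are easy.

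## I. Introduction

In index coding [1], [2], a sender broadcasts $n$ packets to receivers that already hold some of them. The benefit of a code of length $N$ is its *saving* $n-N$.

When side information is correct and each packet is wanted by one receiver, the saving is fairly well understood. On an undirected graph, a maximum matching achieves at least half of the optimal saving [3]. On a directed graph, vector codes built from cycles come within a polylogarithmic factor [4]. It follows from a theorem of Ong [5] that two transmissions can be saved exactly when at least two vertices are needed to meet all cycles.

Kim and No [6] introduced index codes with side information errors (ICSIE), where up to $\delta_s$ of the packets held by each receiver may be wrong. They defined the $\delta_s$-cycle as the counterpart of the cycle, and proved that a linear code can save a transmission if and only if a $\delta_s$-cycle exists [6, Theorem 4]. This can be tested in polynomial time by repeatedly deleting vertices of degree at most $2\delta_s$. The criterion was extended to nonlinear codes in [7], and Ghosh and Natarajan [8] obtained an analogue for a related model.

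In this paper, we ask whether there is a comparable criterion for saving two transmissions. For every $\delta_s\ge1$, the answer is negative even on undirected graphs of bounded degree. For scalar linear codes, it is NP-hard to save a second transmission even under the promise that a constant fraction of all transmissions can be saved. In particular, one error per receiver raises the approximation ratio for the scalar linear saving from at most $2$ to $\Theta(n)$, unless P = NP. For nonlinear codes over unrestricted alphabets, whether a second transmission can be saved is undecidable.

The hardness results for conventional index coding in [9]–[11] distinguish short codes from longer ones, and do not give a large gap in the saving. Network coding was shown to be undecidable by Li [12]; see also Kühne and Yashfe [13] and, for closure systems, Kupavskii and Terekhov [14]. Undecidability passes to index coding through the equivalences in [7], [15], but the saving in question is then the number of source messages. Here it is two, a value for which the error-free unicast problem is easy.

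Several of our ingredients are known. The rule systems of Section III are the spanoids of Dvir *et al.* [16], which describe the closure operators studied by Gadouleau [17]. Monotone circuits were simulated by degeneracy conditions in [18]. Section IV uses expander codes [19], distance amplification by expanders [20], route choices in the spirit of [21], and Feige's idea of a test in which no two provers agree [22]. We combine them in a graph of linear size in which unsatisfiability removes all of the saving except one transmission.

Section II gives the model and states the main theorems. Section III realizes rule systems by undirected graphs. The hardness and undecidability theorems are proved in Sections IV and V, and Section VI concludes the paper.

## II. Problem Formulation and Main Results

### A. Notations

We write $Z[n]=\{1,\ldots,n\}$, and $\mathbb F_q$ is the field with $q$ elements. The restriction of a vector $\mathbf x$ to a set $A$ of coordinates is $\mathbf x_A$. The set of coordinates where $\mathbf x$ and $\mathbf x'$ differ is $\mathrm{diff}(\mathbf x,\mathbf x')$. An alphabet $\Sigma$ has finite size $Q\ge2$ and is given the structure of an abelian group.

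### B. Problem Formulation

Let $\mathcal G$ be a simple undirected graph on $Z[n]$, and let $\mathcal X_i$ be the set of neighbors of $i$. Receiver $i$ wants $x_i$ and holds a possibly corrupted copy of $\mathbf x_{\mathcal X_i}$.

**Definition 1** ([6], [7]). A $(\delta_s,\mathcal G)$-ICSIE of length $N$ over $\Sigma$ is a map $E:\Sigma^n\to\Sigma^N$ with the following property. For all $\mathbf x$, each receiver $i$ can recover $x_i$ from $E(\mathbf x)$ and any vector within Hamming distance $\delta_s$ of $\mathbf x_{\mathcal X_i}$.

As in [6], $N^q_{\rm opt}(\delta_s,\mathcal G)$ is the least length of a scalar linear code over $\mathbb F_q$. We write $L^Q_{\rm opt}(\delta_s,\mathcal G)$ for the least length of an arbitrary code over an alphabet of size $Q$.

**Definition 2** ([6]). A nonempty set $B\subseteq Z[n]$ is a *$\delta_s$-cycle* if $|\mathcal X_i\cap B|\ge2\delta_s+1$ for every $i\in B$.

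The next lemma restates [6, Theorem 1] and [7, Theorem 1].

**Lemma 1.** A map $E$ is a $(\delta_s,\mathcal G)$-ICSIE if and only if $\mathrm{diff}(\mathbf x,\mathbf x')$ is a $\delta_s$-cycle whenever $\mathbf x\ne\mathbf x'$ and $E(\mathbf x)=E(\mathbf x')$.

*Proof:* Two messages with the same codeword can give receiver $i$ the same observation exactly when they differ in at most $2\delta_s$ positions of $\mathcal X_i$. Decoding is possible exactly when this never happens with $x_i\ne x_i'$. ∎

In particular, one transmission is saved on a $\delta_s$-cycle $B$ as follows. Fix $r\in B$, send $x_i-x_r$ for $i\in B\setminus\{r\}$, and send the packets outside $B$ uncoded.

### C. Main Results

**Theorem 1.** For every integer $Q_0\ge2$, there is $c>0$ such that the following holds for every fixed $\delta_s\ge1$. Given an undirected graph $\mathcal G$ with $n$ vertices and maximum degree at most $2\delta_s+2$, it is NP-hard to distinguish between these cases:

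1. $N^q_{\rm opt}(\delta_s,\mathcal G)$ and $L^Q_{\rm opt}(\delta_s,\mathcal G)$ are at most $n-cn/\delta_s$ for all prime powers $q$ and all $Q\ge2$.
2. $N^q_{\rm opt}(\delta_s,\mathcal G)=n-1$ for all prime powers $q$, and $L^Q_{\rm opt}(\delta_s,\mathcal G)=n-1$ for $2\le Q\le Q_0$.

**Theorem 2.** Fix $\delta_s\ge1$. No algorithm decides, given an undirected graph $\mathcal G$ with $n$ vertices and maximum degree at most $2\delta_s+2$, whether $L^Q_{\rm opt}(\delta_s,\mathcal G)\le n-2$ for some $Q\ge2$.

The following proposition shows that the degree bound in both theorems and the order of the gap in Theorem 1 are best possible. Its first part is essentially [6, Corollary 1], and its second part uses a bound from [23].

**Proposition 1.** Let $N$ denote $N^q_{\rm opt}(\delta_s,\mathcal G)$ or $L^Q_{\rm opt}(\delta_s,\mathcal G)$.

1. If the maximum degree is at most $2\delta_s+1$, then $n-N$ is the number of $(2\delta_s+1)$-regular components of $\mathcal G$.
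2. If the maximum degree is at most $2\delta_s+2$, then $n-N\le 2n/(2\delta_s+3)$.

*Proof:* Suppose that a set $P$ meets every $\delta_s$-cycle. By Lemma 1, the messages that vanish on $P$ have distinct codewords. Hence $n-N\le|P|$.

In case 1), every $\delta_s$-cycle is a union of $(2\delta_s+1)$-regular components. We take one vertex of each such component for $P$. One transmission can be saved on each of them, so equality holds.

In case 2), order the vertices at random, and let $P$ consist of those with at least $2\delta_s+1$ earlier neighbors. The last vertex of every $\delta_s$-cycle lies in $P$. Each vertex lies in $P$ with probability at most $2/(2\delta_s+3)$. ∎

**Corollary 1.** Fix $\delta_s\ge1$ and $q$, and assume P ≠ NP. On undirected graphs of maximum degree at most $2\delta_s+2$:

1. The best polynomial-time approximation ratio for $n-N^q_{\rm opt}(\delta_s,\mathcal G)$ is $\Theta(n/\delta_s)$.
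2. No polynomial-time algorithm always finds a scalar linear code of length $n-2$ under the promise that $N^q_{\rm opt}(\delta_s,\mathcal G)\le n-cn/\delta_s\le n-2$.

*Proof:* By Proposition 1, coding on one $\delta_s$-cycle has ratio $O(n/\delta_s)$. Theorem 1 gives the matching lower bound. For 2), a proposed generator matrix can be checked by one rank test for each receiver and each set of at most $2\delta_s$ of its neighbors. Such an algorithm would therefore distinguish the cases of Theorem 1. ∎

## III. Realization of Rule Systems by Undirected Graphs

In this section, we show that the $\delta_s$-cycles of an undirected graph can imitate one-way dependencies between packets.

### A. Rule Systems

**Definition 3.** A *rule system* consists of a finite set $U$ of elements and a list of rules $A\to b$, where $\emptyset\ne A\subseteq U$ and $b\in U$.

- The system is *binary* if $|A|\le2$ in every rule.
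- A nonempty set $S\subseteq U$ is a *stopping set* if $b\in S$ implies $A\cap S\ne\emptyset$ for every rule $A\to b$.
- A set $C\subseteq\Sigma^U$ *obeys* the system if, for every rule $A\to b$, coordinate $b$ of a word of $C$ is a function of its coordinates in $A$.

Equivalently, $C$ obeys the system if any two distinct words of $C$ differ on a stopping set. A linear subspace obeys $A\to b$ exactly when coordinate $b$ is a linear combination of the coordinates in $A$ on that subspace.

**Lemma 2.** Every rule system can be replaced by a binary one, using at most $|A|$ new elements and $|A|$ rules for each rule $A\to b$, so that:

1. Every set obeying the new system projects injectively to a set obeying the old one.
2. Every subspace obeying the old system extends to a subspace of the same dimension obeying the new one.

*Proof:* Replace $\{a_1,\ldots,a_r\}\to b$, where $r\ge3$, by the rules $\{t_{j-1},a_j\}\to t_j$ for $2\le j\le r$. Here $t_1=a_1$, $t_r=b$, and the other $t_j$ are new. The new rules imply the old rule, and they make each new coordinate a function of the old ones. This proves 1). For 2), write coordinate $b$ as a linear combination of $a_1,\ldots,a_r$ and assign its partial sums to the $t_j$. ∎

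### B. Construction of the Side Information Graph

Fix $\delta_s\ge1$ and a binary rule system with $\rho$ rules. The graph $\mathcal G$ has one *block* of vertices $P_a$ for each $a\in U$, consisting of *ports* and *ring vertices*.

1. For each rule $A\to b$, put a new *input port* in $P_b$. For each $a\in A$, put a new *output port* in $P_a$ and join it to this input port.
2. Put one additional output port in each block.
3. Join each output port to $2\delta_s+1$ new ring vertices in its block. Join each input port to $2\delta_s$ new ring vertices in its block.
4. Arrange the ring vertices of each block on a circle, and join each one to the $\delta_s$ nearest ring vertices on either side.

By Steps 2 and 3, every circle has at least $2\delta_s+1$ vertices, so $\mathcal G$ is simple. Ring vertices have degree exactly $2\delta_s+1$, and ports have degree at most $2\delta_s+2$. The number of vertices satisfies

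$$n\le(2\delta_s+2)(|U|+3\rho).\tag{1}$$

**Lemma 3.** A vertex set $B$ is a $\delta_s$-cycle of $\mathcal G$ if and only if $B=\bigcup_{a\in S}P_a$ for a stopping set $S$.

*Proof:*

*Sufficiency:* Every ring vertex and every output port has $2\delta_s+1$ neighbors in its own block. If $b\in S$, the input port of $A\to b$ has $2\delta_s$ neighbors in $P_b$. It has at least one more neighbor in $B$ because $A$ meets $S$.

*Necessity:* If $B$ contains a ring vertex, it contains all $2\delta_s+1$ neighbors of that vertex. The ring is connected and every port is adjacent to it, so $B$ contains the whole block. If $B$ contains a port, it also contains a ring vertex of the same block, because the port has at most $2<2\delta_s+1$ other neighbors.

Thus $B=\bigcup_{a\in S}P_a$ for some nonempty $S$. If $b\in S$, the input port of $A\to b$ needs a neighbor in $B$ besides its $2\delta_s$ ring neighbors. Hence $A$ meets $S$. ∎

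Call $C\subseteq\Sigma^U$ *systematic of dimension $s$* if it projects bijectively onto $\Sigma^J$ for some $J\subseteq U$ with $|J|=s$. Every $s$-dimensional subspace has this property.

**Proposition 2.**

1. A $(\delta_s,\mathcal G)$-ICSIE of length $n-s$ over $\Sigma$ gives a set of at least $Q^s$ words obeying the rule system. A linear code gives a subspace.
2. A systematic set of dimension $s$ obeying the rule system gives a $(\delta_s,\mathcal G)$-ICSIE of length $n-s$. A subspace gives a linear code.

*Proof:* Choose a vertex $r_a$ in each block, and put $\xi(\mathbf x)=(x_{r_a})_{a\in U}$.

For 1), take a largest fiber of the encoder, or its kernel in the linear case. It has at least $Q^s$ members. By Lemmas 1 and 3, $\xi$ is injective on this fiber, and its image obeys the system.

For 2), write the set as the graph of a map $g:\Sigma^J\to\Sigma^{U\setminus J}$. Transmit $x_i-x_{r_a}$ for all $a$ and all $i\in P_a\setminus\{r_a\}$, followed by $\xi_{U\setminus J}-g(\xi_J)$. The length is $n-s$.

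Suppose that $\mathbf x\ne\mathbf x'$ have the same codeword. Then $\mathbf x-\mathbf x'$ is constant on each block, and $\xi(\mathbf x)-\xi(\mathbf x')$ is a difference of two distinct words of the given set. Lemmas 3 and 1 show that the code is valid. ∎

**Example 1.** Let $U$ have three elements, any two of which determine the third. The stopping sets are the sets of size at least two. For $\delta_s=1$, the graph has $45$ vertices and no two disjoint $\delta_s$-cycles. The subspace of words with sum zero obeys the system, and two vertices from different blocks meet all $\delta_s$-cycles. Thus $N^q_{\rm opt}(1,\mathcal G)=43$.

## IV. Hardness of Approximating the Saving

### A. Known Results Used in the Reduction

*Label cover.* An instance consists of a biregular bipartite graph with left side $\mathcal L$ and right side $\mathcal V$, label sets $\Lambda$ and $\Lambda'$, and a map $\pi_{uv}:\Lambda\to\Lambda'$ for each edge $uv$. Labelings $\sigma:\mathcal L\to\Lambda$ and $\sigma':\mathcal V\to\Lambda'$ satisfy $uv$ if $\pi_{uv}(\sigma(u))=\sigma'(v)$. The *value* is the largest fraction of edges that can be satisfied.

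For every $\eta>0$, it is NP-hard to distinguish value $1$ from value at most $\eta$, even when the degrees and label set sizes are bounded by constants depending only on $\eta$ [22], [24], [25].

*Expanders.* For every $\mu>0$, there is a constant $D$ with the following property. For every $M$, one can construct in polynomial time a $D$-regular bipartite multigraph with $M$ vertices on each side such that

$$\Big|e(W,W')-\frac{D|W||W'|}{M}\Big|\le\mu D\sqrt{|W||W'|}\tag{2}$$

for all sets $W,W'$ on opposite sides. Here $e(W,W')$ counts the edges between them. This is the mixing lemma for the double cover of a power of a standard expander [26], [27]. By repeating edges, we assume that $100$ divides $D$.

*Local codes.* Every $\mathbb F_q$ has a linear code of length $D$, redundancy at most $D/4$, and minimum distance greater than $D/100$. This follows from the Gilbert–Varshamov bound, since

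$$\sum_{j\le D/100}\binom Dj(q-1)^j\le 2^{0.09D}q^{0.01D}<q^{D/4}.$$

### B. Construction of the Rule System

Set

$$R=\binom{Q_0+1}{2},\qquad\eta=\frac1{R^2},\qquad\mu=\frac1{200R}.$$

Take a label cover instance for this $\eta$, and put $M=|\mathcal L|$. Let $\mathcal H$ be an expander satisfying (2), whose sides are $\mathcal L$ and a new set $\mathcal L'$.

For a set $Y$ of edges of $\mathcal H$, let $\Gamma(Y)$ be the set of their endpoints in $\mathcal L'$. For $u\in\mathcal L$, let $T(u)$ be the set of edges of $\mathcal H$ whose endpoint in $\mathcal L'$ is adjacent to $u$. Thus $|T(u)|\le D^2$.

There are three kinds of elements:

- $y_e$ for each edge $e$ of $\mathcal H$;
- $z_{u,e,\ell}$ for $u\in\mathcal L$, $e\in T(u)$, and $\ell\in\Lambda$;
- $w_\omega$ for each conflict $\omega$.

A *conflict* is a tuple $\omega=(z_{u_j,e_j,\ell_j})_{j\in Z[R]}$ for which some $v\in\mathcal V$ is adjacent to all the $u_j$ and the $R$ labels $\pi_{u_jv}(\ell_j)$ are distinct.

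The rules are as follows.

- **(R1)** For each vertex of $\mathcal H$, each set $A$ of $99D/100$ edges at that vertex, and each further edge $e$ at that vertex: $\{y_{e'}:e'\in A\}\to y_e$.
- **(R2)** For each $z_{u,e,\ell}$: $\{y_e\}\to z_{u,e,\ell}$.
- **(R3)** For each $u$ and $e\in T(u)$: $\{z_{u,e,\ell}:\ell\in\Lambda\}\to y_e$.
- **(R4)** For each conflict $\omega$: $\{z:z\text{ is an entry of }\omega\}\to w_\omega$.
- **(R5)** For each conflict $\omega$ and each entry $z$ of it: $\{w_\omega\}\to z$.

Informally, the $y_e$ form a word of an expander code. Each vertex $u$ must send the symbols indexed by $T(u)$ along routes indexed by labels, and conflicting routes have to share one symbol.

The number of elements and the total length of the rules are $O(M)$, with constants depending only on $Q_0$. The construction does not depend on a field.

### C. Satisfiable Instances

**Lemma 4.** If the instance has value $1$, then over every $\mathbb F_q$, some subspace of dimension at least $DM/2$ obeys the system.

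*Proof:* Consider the vectors $(y_e)$ whose restriction to the edges at each vertex of $\mathcal H$ lies in the local code. They form a space of dimension at least $DM-2M\cdot D/4=DM/2$. They obey (R1) by the minimum distance of the local code.

Let $\sigma,\sigma'$ satisfy all edges. Set $z_{u,e,\ell}=y_e$ if $\ell=\sigma(u)$, and $z_{u,e,\ell}=0$ otherwise. Let $w_\omega$ be the sum of the entries of $\omega$. Then (R2)–(R4) hold.

A conflict at $v$ has at most one entry with $\ell_j=\sigma(u_j)$, since all such labels project to $\sigma'(v)$. Therefore each entry is either identically zero or identically equal to $w_\omega$. This gives (R5). ∎

### D. Instances of Small Value

We first show that a stopping set reaches almost every vertex of $\mathcal L$.

**Lemma 5.**

1. If $S$ is a stopping set and $Y=\{e:y_e\in S\}$, then $|\Gamma(Y)|\ge M/200$.
2. If $Y$ is any edge set with $|\Gamma(Y)|\ge M/400$, then $T(u)$ meets $Y$ for all but at most $M/(4R)$ vertices $u\in\mathcal L$.

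*Proof:* In 1), the set $Y$ is nonempty by (R4) and (R2). Let $W$ and $W'=\Gamma(Y)$ be its sets of endpoints on the two sides. By (R1), each of these endpoints meets more than $D/100$ edges of $Y$. Hence (2) gives

$$\frac D{100}\max(|W|,|W'|)\le e(W,W')\le\frac{D|W||W'|}M+\mu D\max(|W|,|W'|).$$

It follows that $\min(|W|,|W'|)\ge(1/100-\mu)M\ge M/200$.

In 2), let $W$ be the set of $u$ with $T(u)\cap Y=\emptyset$. Then $e(W,\Gamma(Y))=0$, and (2) gives

$$|W|\le\frac{\mu^2M^2}{|\Gamma(Y)|}\le400\mu^2M\le \frac M{4R}.\qquad ∎$$

A set of $z$-elements *covers* $u$ if it contains some $z_{u,e,\ell}$. Call the set *wide* if it covers all but at most $M/(4R)$ vertices of $\mathcal L$.

**Lemma 6.** Suppose that the value is at most $\eta$. For any wide sets $Z_1,\ldots,Z_R$, there is a conflict whose $j$th entry lies in $Z_j$ for every $j$.

*Proof:* For each $u$ covered by $Z_j$, choose an element $z_{u,e,\ell}\in Z_j$ and set $\sigma_j(u)=\ell$. Define $\sigma_j$ arbitrarily at the other vertices.

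Choose $v\in\mathcal V$ uniformly, and then choose independent uniform neighbors $u_1,\ldots,u_R$ of $v$. By biregularity, each $u_j$ is uniform in $\mathcal L$. The probability that some $u_j$ is not covered by $Z_j$ is therefore at most $1/4$.

For $j\ne k$, we claim that

$$\Pr\big[\pi_{u_jv}(\sigma_j(u_j))=\pi_{u_kv}(\sigma_k(u_k))\big]\le\eta.\tag{3}$$

To see this, label each $v$ by $\pi_{uv}(\sigma_k(u))$ for a random neighbor $u$. The left side of (3) is the expected fraction of edges satisfied by $\sigma_j$ together with this labeling.

Since $1/4+\binom R2\eta<1$, there is an outcome in which every $u_j$ is covered by $Z_j$ and the projected labels are distinct. The chosen elements form the required conflict. ∎

**Lemma 7.** Suppose that the value is at most $\eta$.

1. Over an alphabet of size $Q\le Q_0$, every set obeying the system has at most $Q$ words.
2. Over every finite field, every subspace obeying the system has dimension at most one.

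*Proof:* 1) By Lemma 5 and (R3), the $z$-elements of any stopping set form a wide set. Given $R$ stopping sets, Lemma 6 supplies a conflict $\omega$ with an entry in each. By (R5), all of them contain $w_\omega$. Thus any $R$ or fewer stopping sets have a common element.

Suppose that an obeying set has $Q+1$ words. Their pairs differ on at most $\binom{Q+1}2\le R$ stopping sets. At a common element of these sets, the words take $Q+1$ distinct values, which is impossible.

2) Otherwise, some two-dimensional subspace $C$ obeys the system. Regard each element as a linear functional on $C$. The *direction* of a nonzero functional is the line that it spans in the dual space. Let $\mathcal D$ be the set of all directions. For $\mathcal P\subseteq\mathcal D$, define

$$Y(\mathcal P)=\{e:y_e\text{ is nonzero and has its direction in }\mathcal P\},\qquad \phi(\mathcal P)=|\Gamma(Y(\mathcal P))|.$$

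The function $\phi$ is subadditive.

For a direction $p$, choose a nonzero word of $C$ annihilated by $p$. Its support is a stopping set, and it consists exactly of the nonzero functionals whose direction is not $p$. Lemma 5 gives

$$\phi(\mathcal D\setminus\{p\})\ge M/200\quad\text{for every }p\in\mathcal D.$$

Choose an inclusion-minimal set $\mathcal P$ with $\phi(\mathcal P)\ge M/400$, and take $p\in\mathcal P$. Then

$$\phi(\mathcal D\setminus\mathcal P)\ge\phi(\mathcal D\setminus\{p\})-\phi(\mathcal P\setminus\{p\})\ge M/400.$$

Let $Z_1$ be the set of nonzero $z$-elements with direction in $\mathcal P$. Let $Z_2=\cdots=Z_R$ be the set of those with direction outside $\mathcal P$. If $y_e$ is nonzero and $e\in T(u)$, then some $z_{u,e,\ell}$ is nonzero by (R3), and it has the direction of $y_e$ by (R2). By part 2) of Lemma 5, all the $Z_j$ are wide.

Lemma 6 now gives a conflict $\omega$ whose first two entries are linearly independent. By (R5), both are multiples of $w_\omega$, a contradiction. ∎

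*Proof of Theorem 1:* Make the system binary by Lemma 2, and construct $\mathcal G$ as in Section III-B. This takes polynomial time. By (1), $n\le K\delta_sM$ for a constant $K$ depending only on $Q_0$. Put $c=1/K$.

Suppose that the value is $1$. Lemmas 4 and 2 and Proposition 2 give a linear code of length $n-DM/2\le n-cn/\delta_s$ over every finite field. An alphabet of any size can be identified with a product of prime fields. Applying these codes to the factors gives a code of the same length over that alphabet.

Suppose that the value is at most $\eta$. Proposition 2 and Lemmas 2 and 7 exclude linear codes of length below $n-1$ over every finite field. They also exclude arbitrary codes of length below $n-1$ for $Q\le Q_0$. The set of all elements is a stopping set, so $\mathcal G$ has a $\delta_s$-cycle and length $n-1$ is attained. ∎

**Remark 1.** A rule $A\to b$ can be read as an error-free receiver that holds $A$ and wants $b$. Hence the proof also gives a gap of $1$ versus $\Omega(n)$, for the same classes of codes, in conventional index coding where several receivers may want the same packet. Lemma 3 is the step that uses side information errors to pass to undirected graphs with one receiver per packet.

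## V. Nonlinear Codes Over Unrestricted Alphabets

In this section, we prove Theorem 2 by packing all the messages of a network into two packets.

A *network* is a finite directed acyclic multigraph with $h\ge1$ messages, each available at specified nodes and demanded at specified nodes. The inputs $\mathrm{In}(v)$ of a node $v$ are its available messages and the symbols on its incoming edges.

In a *solution of size $\alpha$*, all messages and edge symbols lie in an alphabet of size $\alpha$. Every symbol sent by $v$ and every message demanded by $v$ must be a function of $\mathrm{In}(v)$, as the messages range over all $\alpha^h$ possibilities. Li [12] proved that it is undecidable whether a given network has a solution of some size $\alpha\ge2$.

We may assume that every node that sends or demands something has an input. Edges leaving a node without inputs can be deleted, and a demand at such a node cannot be met.

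Add $h$ *dummy messages* that the network does not use. Call the $2h$ messages and the edge symbols *variables*. A nonempty set of variables is *small* if it has at most $h$ members or contains no dummy message.

Form a binary rule system with one element $[A]$ for each small set $A$, and the following rules:

1. $\{[A]\}\to[A']$ whenever $\emptyset\ne A'\subset A$.
2. $\{[A],[A']\}\to[A\cup A']$ whenever $A\cup A'$ is small.
3. $\{[\mathrm{In}(v)]\}\to[\{t\}]$ whenever $v$ sends or demands the variable $t$.

Let $\mathcal G$ be its graph from Section III-B. Theorem 2 follows from Li's theorem and the next lemma.

**Lemma 8.** The network has a solution of some size $\alpha\ge2$ if and only if $L^Q_{\rm opt}(\delta_s,\mathcal G)\le n-2$ for some $Q\ge2$.

*Proof:*

*Necessity:* Take a solution of size $\alpha$ and put $Q=\alpha^h$. Let the $2h$ messages range over all $Q^2$ possibilities. The variables in a small set take at most $Q$ joint values, since either there are at most $h$ of them or they are functions of the $h$ original messages.

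For each small set $A$, encode its joint value injectively as one symbol of an alphabet of size $Q$, and assign that symbol to $[A]$. The resulting words obey the rules. They form a systematic set of dimension two, the two coordinates being the set of original messages and the set of dummy messages. Proposition 2 gives a code of length $n-2$.

*Sufficiency:* By Proposition 2, some set $C$ of at least $Q^2$ words obeys the system. Choose a uniform word of $C$, and identify each variable $t$ with coordinate $[\{t\}]$.

By rules 1) and 2), coordinate $[A]$ and the tuple of variables in $A$ determine each other. Thus every small set takes at most $Q$ joint values. By rule 3) and acyclicity, each edge symbol is a function of the original messages. Hence the $2h$ messages determine the whole word.

Split the messages in any way into two sets of size $h$. Each set takes at most $Q$ values, and together they distinguish at least $Q^2$ words. The two sets are therefore independent, and each is uniform on exactly $Q$ values.

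In particular, each message is independent of any $h$ others taken jointly, so any $h$ messages are mutually independent. Their joint distribution is uniform on its support. Consequently, each message is uniform on its support, and the product of any $h$ support sizes is $Q$. Exchanging one message for another in this product shows that all supports have the same size $\alpha$. Then $\alpha^h=Q$, so $\alpha\ge2$.

Finally, let $t$ be an edge symbol. It is a function of the original messages, so it is independent of the dummy messages. The set consisting of $t$ and $h-1$ dummy messages is small. Hence $t$ takes at most $Q/\alpha^{h-1}=\alpha$ values.

The original messages take all $\alpha^h$ joint values, and rule 3) supplies the encoding and decoding functions. This is a solution of size $\alpha$. ∎

## VI. Conclusions

A $\delta_s$-cycle decides whether the first transmission can be saved. For $\delta_s\ge1$, we showed that the second transmission behaves very differently, already on undirected graphs of maximum degree $2\delta_s+2$. For scalar linear codes, and for arbitrary codes over bounded alphabets, it is NP-hard to tell a saving of one from a saving linear in $n$. For arbitrary codes over unrestricted alphabets, the existence of a code saving two transmissions is undecidable.

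Theorem 1 does not cover vector or nonlinear codes over alphabets larger than $Q_0$, and Theorem 2 concerns an exact codelength. Whether the limiting saving for arbitrarily long packets is NP-hard to approximate is not settled here.
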